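# A SHORT PROOF OF THE POWER THEOREMS FOR PROJECTION-PURSUIT INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xu and Zhu (2022) obtained the minimax separation rate $n^{-1}$ for the permutation tests of independence based on projection covariance, the multivariate Blum-Kiefer-Rosenblatt (BKR) coefficient and distance covariance. We give a short, self-contained proof. One inequality, obtained by expanding a square, controls both the statistic and its critical value, so the variance of neither the statistic nor its permuted version is needed. The first two tests require no distributional assumption. For distance covariance the result is uniform over laws with a common bound on their second moments, and we show that finiteness of these moments alone is not enough. We also recover the robustness theorem of Xu and Zhu for a contamination fraction of order $n^{-1/2}$. The first two tests stay powerful if their coefficients are positive at the clean law, while a suitably chosen contamination sends the power of the third to zero.

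*Key words and phrases:* distance correlation; independence test; minimax optimality; permutation test; projection correlation; robustness

## 1. INTRODUCTION

Whether two groups of measurements are related, possibly in a nonlinear way, is a recurring question in genetics, economics and neuroscience. Given $n$ independent copies of a pair $(\mathbf x,\mathbf y)\in\mathbb R^p\times\mathbb R^q$, the problem is to test

$$H_0:\ \mathbf x \text{ is independent of } \mathbf y\qquad\text{against}\qquad H_1:\ H_0\text{ fails}. \tag{1.1}$$

For scalar variables, Hoeffding (1948b) and Blum et al. (1961) integrated the squared difference between the joint distribution function and the product of its marginals. Averaging their coefficients over one-dimensional projections gives the projection covariance PC of Zhu et al. (2017) and the multivariate BKR coefficient mBKR of Kim et al. (2020). Lebesgue weight gives the distance covariance DC of Székely et al. (2007). We take all three on the squared scale. Xu and Zhu (2022) studied the corresponding permutation tests. Their Theorems 3 and 4 identify the minimax separation rate as $n^{-1}$, and their Theorem 2 compares the tests under contamination.

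The main obstacle in such results is the random critical value. The most economical general treatment we know is the two moments method of Kim et al. (2022); see also Kim et al. (2020). It requires the variance of a nearly degenerate $U$-statistic, found through the projections of its symmetrized kernel, and the variance of the permuted statistic, found by counting overlaps of index sets. For distance kernels the resulting bounds involve $E(\|\mathbf x_1-\mathbf x_2\|^2\|\mathbf y_1-\mathbf y_2\|^2)$, which second moments do not control; see Domingo-Enrich et al. (2025, Section 4.2). Kim and Schrab (2023) use exponential inequalities for bounded kernels, together with a comparison of $U$- and $V$-statistics. Xu and Zhu present their power analysis as resting on a limit theorem for the permutation distribution. Their proofs are in a separate supplement, which we have not been able to consult.

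In this paper we replace these tools by one deterministic inequality, (2.6) below, which contains a free function $f$. Taking $f=0$ shows that the permuted statistic is almost nonnegative. Since its mean is zero, Markov's inequality bounds the critical value. Taking $f$ to be the population covariance bounds the observed statistic from below by an average for which the crudest variance bound suffices. The argument treats the three tests together, allows ties, and gives a finite-sample bound whose constant is free of the dimensions.

Several ingredients are borrowed. Averaging disjoint blocks over relabellings of the sample is due to Hoeffding (1963). The kernel of the Hilbert-Schmidt independence criterion is written as an inner product of pair differences in Shekhar et al. (2022). The vanishing of the permutation mean is used by Kim et al. (2022). First moments of nonnegative permuted statistics are used by Rindt et al. (2020) and English et al. (2026). With $f=0$, our inequality is a form of the familiar lower bound on the correlation of exchangeable variables. The minimax lower bound is Le Cam's two-point method, in the form found in Baraud (2002). What we add is the use of a single inequality for both sides of the comparison between statistic and critical value, and the contamination constructed in Theorem 2.

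Theorems 2–4 are numbered as in Xu and Zhu. One point of interpretation matters. Their Theorem 4 assumes square integrability for DC without specifying a bound common to the class of alternatives. We prove it under a common bound, which may even grow slowly with $n$, and show that it is false with no such bound. Our Theorem 1 takes the place of their limit theorem, which we neither use nor reprove.

## 2. SOME PRELIMINARIES

### 2.1 The Three Statistics

Write $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$ and $\mathcal Z_n=(\mathbf z_1,\dots,\mathbf z_n)$, with $n\ge6$. Let $\mathrm{ang}(\cdot,\cdot)$ be the angle between two vectors. Following Xu and Zhu, set it to $0$ if exactly one vector vanishes and to $-\pi$ if both do. With $\phi_{ij}=\mathrm{ang}(\mathbf x_i-\mathbf x_5,\mathbf x_j-\mathbf x_5)$, define

$$\begin{aligned}
a(\mathbf x_1,\dots,\mathbf x_5)&=\phi_{12}+\phi_{34}-\phi_{13}-\phi_{24},\\
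b(\mathbf x_1,\dots,\mathbf x_4)&=\|\mathbf x_1-\mathbf x_2\|+\|\mathbf x_3-\mathbf x_4\|-\|\mathbf x_1-\mathbf x_3\|-\|\mathbf x_2-\mathbf x_4\|.
\end{aligned}$$

The three kernels are

$$h(\mathbf z_1,\dots,\mathbf z_6)=\begin{cases}
b(\mathbf x_1,\dots,\mathbf x_4)\,b(\mathbf y_1,\dots,\mathbf y_4)/4&\text{for DC},\\
a(\mathbf x_1,\dots,\mathbf x_5)\,a(\mathbf y_1,\dots,\mathbf y_4,\mathbf y_5)/4&\text{for PC},\\
a(\mathbf x_1,\dots,\mathbf x_5)\,a(\mathbf y_1,\dots,\mathbf y_4,\mathbf y_6)/4&\text{for mBKR}.
\end{cases}$$

For a function $g$ of the sample, let $\langle g\rangle$ denote its average over the $n!$ relabellings of $\mathbf z_1,\dots,\mathbf z_n$. The test statistic is the $U$-statistic $T=\langle h\rangle$, and the population coefficient is $\theta=Eh$. For DC we assume finite second moments throughout.

These kernels share a product form. Let $\omega=(\mathbf u,\mathbf v,s,t)$, where $\mathbf u\in\mathbb R^p$ and $\mathbf v\in\mathbb R^q$ are unit vectors and $s,t\in\mathbb R$. Put

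$$\xi_i=I(\mathbf u^{\mathrm T}\mathbf x_i\le s),\qquad \eta_i=I(\mathbf v^{\mathrm T}\mathbf y_i\le t),\qquad \Delta(\omega)=\mathrm{cov}(\xi_1,\eta_1).$$

Let $d\mathbf u$ be surface measure, $\gamma_p=(2\pi)^{-1}\int d\mathbf u$ and $\kappa_p=\frac12\int|u_1|\,d\mathbf u$. Then

$$\phi_{ij}=\pi-\frac1{\gamma_p}\int \xi_i\xi_j\big|_{s=\mathbf u^{\mathrm T}\mathbf x_5}\,d\mathbf u,\qquad
\|\mathbf x_i-\mathbf x_j\|=\frac1{2\kappa_p}\iint(\xi_i-\xi_j)^2\,ds\,d\mathbf u .$$

The first identity says that two hemispheres whose poles are at angle $\phi$ overlap in a fraction $(\pi-\phi)/(2\pi)$ of the sphere (Escanciano, 2006). It also holds under the conventions for zero vectors. The second holds because the inner integral is $|\mathbf u^{\mathrm T}(\mathbf x_i-\mathbf x_j)|$. Substitution gives

$$a=-\frac1{\gamma_p}\int(\xi_1-\xi_4)(\xi_2-\xi_3)\big|_{s=\mathbf u^{\mathrm T}\mathbf x_5}\,d\mathbf u,\qquad
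b=-\frac1{\kappa_p}\iint(\xi_1-\xi_4)(\xi_2-\xi_3)\,ds\,d\mathbf u. \tag{2.1}$$

Define a measure $\mu$, which depends on the sample at most through $\mathbf z_1,\mathbf z_2$, by

$$\int g\,d\mu=\begin{cases}
(\kappa_p\kappa_q)^{-1}\int g(\mathbf u,\mathbf v,s,t)\,ds\,dt\,d\mathbf u\,d\mathbf v&\text{for DC},\\
(\gamma_p\gamma_q)^{-1}\int g(\mathbf u,\mathbf v,\mathbf u^{\mathrm T}\mathbf x_1,\mathbf v^{\mathrm T}\mathbf y_1)\,d\mathbf u\,d\mathbf v&\text{for PC},\\
(\gamma_p\gamma_q)^{-1}\int g(\mathbf u,\mathbf v,\mathbf u^{\mathrm T}\mathbf x_1,\mathbf v^{\mathrm T}\mathbf y_2)\,d\mathbf u\,d\mathbf v&\text{for mBKR}.
\end{cases}$$

Pair off the remaining observations and set

$$w_j(\omega)=(\xi_{2j+1}-\xi_{2j+2})(\eta_{2j+1}-\eta_{2j+2})/2,\qquad j=1,\dots,m+1,$$

where $m=\lfloor n/2\rfloor-2\ge n/7$. The $w_j$ are independent of each other and of $(\mathbf z_1,\mathbf z_2)$, and $Ew_j=\Delta$. By (2.1), $h(\mathbf z_3,\mathbf z_5,\mathbf z_6,\mathbf z_4,\mathbf z_1,\mathbf z_2)=\int w_1w_2\,d\mu$. Hence

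$$T=\Big\langle\int w_1w_2\,d\mu\Big\rangle,\qquad \theta=E\int\Delta^2\,d\mu. \tag{2.2}$$

For PC and mBKR, $\mu$ has mass $4\pi^2$ and $|w_1|\le1/2$, so $\int w_1^2\,d\mu\le\pi^2$. For DC, $\int w_1^2\,d\mu=\|\mathbf x_3-\mathbf x_4\|\,\|\mathbf y_3-\mathbf y_4\|$. Set

$$M=\pi^2\ \text{ for PC and mBKR},\qquad M=E\|\mathbf x\|^2+E\|\mathbf y\|^2\ \text{ for DC}.$$

For DC and any indices $i,j,k,l$,

$$E(\|\mathbf x_i-\mathbf x_j\|\,\|\mathbf y_k-\mathbf y_l\|)\le\tfrac12E\|\mathbf x_i-\mathbf x_j\|^2+\tfrac12E\|\mathbf y_k-\mathbf y_l\|^2\le M. \tag{2.3}$$

Thus, in all three cases,

$$E\Big(\int w_1^2\,d\mu\ \Big|\ \mathbf z_1,\mathbf z_2\Big)\le M. \tag{2.4}$$

This justifies the use of Fubini's theorem in (2.2), and gives $\int\Delta^2\,d\mu\le M$ by Jensen's inequality.

### 2.2 The Permutation Procedure

Let $\tau$ be a uniform random permutation, independent of the data. A superscript $\tau$ means that a statistic is computed from $(\mathbf x_i,\mathbf y_{\tau(i)})$, $i=1,\dots,n$. For $0<\alpha<1$, the critical value and the test are

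$$Q_\alpha=\inf\{t:\mathrm{pr}(T^\tau\le t\mid\mathcal Z_n)\ge1-\alpha\},\qquad \Phi_\alpha=I(T\ge Q_\alpha).$$

Xu and Zhu multiply by $n$ and permute both coordinates, which gives the same test. Our upper bounds on the type-II error also cover the stricter test $I(T>Q_\alpha)$. That test has level $\alpha$ for every $n$. Indeed, $Q_\alpha$ is permutation invariant, so under $H_0$ we have $\mathrm{pr}(T>Q_\alpha)=\mathrm{pr}(T^\tau>Q_\alpha)\le\alpha$.

Define $D=\langle\int w_1^2\,d\mu\rangle$ and $\bar D=E(D^\tau\mid\mathcal Z_n)$. Both are nonnegative. The pointwise bound $\pi^2$, or (2.3) for DC, gives

$$ED\le M,\qquad E\bar D\le M. \tag{2.5}$$

**Theorem 1.** *For each of the three statistics and every sample of size $n\ge6$, the following hold.*

1. *For every bounded, measurable, nonrandom $f(\omega)$ with $\int f^2\,d\mu<\infty$,*
$$T+\frac Dm\ \ge\ \Big\langle\int(2fw_1-f^2)\,d\mu\Big\rangle. \tag{2.6}$$
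2. $Q_\alpha\le\bar D/(\alpha m)$.

For PC and mBKR, the second assertion gives $nQ_\alpha\le7\pi^2/\alpha$ whatever the data. All proofs are in the Supplementary Material, which follows Section 5.

## 3. ROBUSTNESS STUDY

Suppose the observations follow the contamination model

$$F=(1-\epsilon)F^{(1)}+\epsilon H,\qquad \epsilon=cn^{-1/2}\in(0,1). \tag{3.1}$$

The constant $c>0$ and the clean law $F^{(1)}$ are fixed. Under $H$, which may change with $n$, $\mathbf x$ and $\mathbf y$ are independent.

**Theorem 2.** *In model (3.1), the following hold as $n\to\infty$.*

1. *For PC or mBKR, if $\theta(F^{(1)})>0$, then $\inf_H\mathrm{pr}(\Phi_\alpha=1)\to1$.*
2. *For DC, if $F^{(1)}$ has finite second moments, there are compactly supported product laws $H=H^{(n)}$ for which $\mathrm{pr}(\Phi_\alpha=1)\to0$. They can be chosen so that $\mathrm{var}_H(\|\mathbf x\|)$, $\mathrm{var}_H(\|\mathbf y\|)$ and $\theta(F)$ all exceed any prescribed sequence.*

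Xu and Zhu assume that the coefficients stay bounded away from zero. For PC and mBKR, inequality (S.3) below shows that it does not matter whether this is required of $F$ or of $F^{(1)}$. For DC, they conclude that the infimum of the power over $H$, subject to $n\{\mathrm{var}_H(\|\mathbf x\|)\mathrm{var}_H(\|\mathbf y\|)\}^{-1/2}\to0$, is asymptotically at most $\alpha$. The second assertion shows that this infimum tends to zero.

## 4. MINIMAX OPTIMALITY

For each of the three coefficients, let $\mathcal U(c)$ be the class of laws with $\theta\ge c/n$. Let $\mathcal T_\alpha$ be the class of all level-$\alpha$ tests of (1.1). When $c$ is small, no test is reliable over $\mathcal U(c)$.

**Theorem 3.** *Let $0<\beta<1-\alpha$ and $c_0=\frac12\log\{1+(1-\alpha-\beta)^2\}$. For each of the three coefficients and every $n$,*

$$\inf_{\Phi\in\mathcal T_\alpha}\ \sup_{\mathcal U(c_0)}\mathrm{pr}(\Phi=0)\ge\beta.$$

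*This remains true if the supremum is restricted to laws with $\|\mathbf x\|=\|\mathbf y\|=1$.*

When $c$ is large, the permutation tests succeed.

**Theorem 4.** *For each of the three tests, every $n\ge6$, and every law with $\theta>0$ and $M<\infty$,*

$$\mathrm{pr}(\Phi_\alpha=0)\le\mathrm{pr}(T\le Q_\alpha)\le\frac{284\,M}{\alpha\,n\,\theta}. \tag{4.1}$$

*Consequently, if $c_n\to\infty$, then $\sup_{\mathcal U(c_n)}\mathrm{pr}(\Phi_\alpha=0)\to0$ for PC and mBKR. For DC the same holds over the laws in $\mathcal U(c_n)$ with $E\|\mathbf x\|^2+E\|\mathbf y\|^2\le M_n$, where $M_n$ is constant or, more generally, $M_n=o(c_n)$.*

The minimax separation rate is therefore $n^{-1}$ for PC and mBKR, and also for DC under any fixed bound $M_n\equiv M_0\ge2$. The moment bound cannot be omitted. The laws in Theorem 2(2) have finite second moments and can be placed in $\mathcal U(c_n)$ for any $c_n$, yet the type-II error of the DC test against them tends to one.

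## 5. DISCUSSION

The proof of (4.1) uses the product form (2.2), the bounds (2.4) and (2.5), and a change of sign under a transposition. The geometry of projections serves only to verify these facts.

The bound also holds when $Q_\alpha$ is the empirical quantile from $B\ge1$ random permutations $\tau_1,\dots,\tau_B$. Markov's inequality for their empirical distribution gives $Q_\alpha\le(\alpha B)^{-1}\sum_{j}(T^{\tau_j}+D^{\tau_j}/m)$. The right side is nonnegative with mean at most $M/(\alpha m)$, and the proof of (4.1) uses nothing else about $Q_\alpha$.

The price of using only a first moment is the factor $\alpha^{-1}$. Where they apply, the two moments method gives $\alpha^{-1/2}$ and exponential inequalities give $\log(1/\alpha)$. This does not affect the rate at a fixed level. We have not tried to optimize the constants.

## SUPPLEMENTARY MATERIAL

### S1. Proof of Theorem 1

Permuting the $m+1$ pairs is a relabelling of the sample that leaves $\mu$ unchanged. Therefore

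$$\begin{aligned}
0&\le\Big\langle\int(w_1+\dots+w_{m+1}-mf)^2\,d\mu\Big\rangle\\
&=(m+1)D+m(m+1)T-2m(m+1)\Big\langle\int fw_1\,d\mu\Big\rangle+m^2\Big\langle\int f^2\,d\mu\Big\rangle .
\end{aligned}$$

Enlarge $m^2$ to $m(m+1)$ and divide by $m(m+1)$ to obtain (2.6).

Applied to the permuted sample with $f=0$, (2.6) gives $T^\tau+D^\tau/m\ge0$. Exchanging the two $\mathbf y$-values in the first pair reverses the sign of $w_1$ and leaves $w_2$ and $\mu$ unchanged. The exchange also preserves the conditional law of the permuted sample. Every term of $T^\tau$ thus has conditional mean zero. By Markov's inequality, for $t>0$,

$$\mathrm{pr}(T^\tau>t\mid\mathcal Z_n)\le\mathrm{pr}(T^\tau+D^\tau/m>t\mid\mathcal Z_n)\le\frac{\bar D}{mt}.$$

This is at most $\alpha$ for every $t>\bar D/(\alpha m)$, which proves the second assertion. $\square$

### S2. Proof of Theorem 4

Let $\ell=\int\Delta(2w_1-\Delta)\,d\mu$, a function of $\mathbf z_1,\dots,\mathbf z_4$. By Theorem 1 with $f=\Delta$,

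$$T\le Q_\alpha\quad\Longrightarrow\quad\langle\ell\rangle\le(D+\bar D/\alpha)/m. \tag{S.1}$$

For each $\omega$, we have $Ew_1=\Delta$ and $E(2w_1-\Delta)^2=4Ew_1^2-3\Delta^2\le4Ew_1^2$. Conditioning on $\mathbf z_1,\mathbf z_2$, and using the Cauchy–Schwarz inequality and (2.4), we get

$$E\ell=\theta,\qquad E\ell^2\le E\Big\{\int\Delta^2\,d\mu\int(2w_1-\Delta)^2\,d\mu\Big\}\le4M\theta .$$

Two terms of $\langle\ell\rangle$ are independent unless their sets of four indices meet, and this happens for a fraction at most $16/n$ of all pairs of terms. This yields a crude form of the variance bound of Hoeffding (1948a):

$$\mathrm{var}\langle\ell\rangle\le16E\ell^2/n\le64M\theta/n. \tag{S.2}$$

Now use (S.1), Chebyshev's inequality with (S.2), and Markov's inequality with (2.5):

$$\begin{aligned}
\mathrm{pr}(T\le Q_\alpha)&\le\mathrm{pr}(\langle\ell\rangle\le\theta/2)+\mathrm{pr}(D+\bar D/\alpha>m\theta/2)\\
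&\le\frac{256M}{n\theta}+\frac{4M}{\alpha m\theta}\ \le\ \frac{284M}{\alpha n\theta},
\end{aligned}$$

since $m\ge n/7$. The uniform statements follow because $n\theta\ge c_n$ on $\mathcal U(c_n)$. $\square$

### S3. Proof of Theorem 3

Let $\mathbf e_1$ denote the first coordinate vector in either space. Take $\mathbf x=X\mathbf e_1$ and $\mathbf y=Y\mathbf e_1$, where

$$\mathrm{pr}_\rho(X=i,Y=j)=(1+\rho ij)/4,\qquad i,j\in\{-1,1\}.$$

If $-|u_1|\le s<|u_1|$ and $-|v_1|\le t<|v_1|$, the two indicators are $(1\pm X)/2$ and $(1\pm Y)/2$, so $\Delta^2=\rho^2/16$. Otherwise one indicator is constant and $\Delta=0$. For DC this set of $\omega$ has $\mu$-measure $4\cdot4$. For PC and mBKR it confines each of $\mathbf u$ and $\mathbf v$ to a hemisphere, so it has measure $\pi\cdot\pi$. In all cases $\theta\ge\rho^2/2$. The choice $\rho^2=2c_0/n<1$ therefore gives a law in $\mathcal U(c_0)$.

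The law with $\rho=0$ satisfies $H_0$. Under it, the likelihood ratio $\Lambda=\prod_{i=1}^n(1+\rho X_iY_i)$ has mean one and second moment $(1+\rho^2)^n\le e^{2c_0}$. For every $\Phi\in\mathcal T_\alpha$, the Cauchy–Schwarz inequality gives

$$E_\rho\Phi=E_0\Phi+E_0\{\Phi(\Lambda-1)\}\le\alpha+(e^{2c_0}-1)^{1/2}=1-\beta.\qquad\square$$

### S4. Proof of Theorem 2

*First assertion.* For PC and mBKR we have $|h|\le\pi^2$. Six observations from $F$ are all clean with probability at least $1-6\epsilon$. Hence, for every $H$,

$$|\theta(F)-\theta(F^{(1)})|\le12\pi^2\epsilon. \tag{S.3}$$

The assertion now follows from (4.1).

*Second assertion.* As in the two-sample example of Kim et al. (2020), we send the scale of the contamination to infinity. Here we also give the outliers very different sizes, which pushes $T$ into the lower tail of its permutation distribution.

We first rewrite the statistic. Put $A_{ij}=\|\mathbf x_i\|+\|\mathbf x_j\|-\|\mathbf x_i-\mathbf x_j\|$. Then $0\le A_{ij}\le2\min(\|\mathbf x_i\|,\|\mathbf x_j\|)$, with equality on the right for positive multiples of $\mathbf e_1$. Define $B_{ij}$ in the same way from the $\mathbf y_i$, and let $R_i=\sum_{k\ne i}B_{ik}$. The norms cancel in $b$, so

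$$-b(\mathbf x_i,\mathbf x_j,\mathbf x_k,\mathbf x_l)=A_{ij}+A_{kl}-A_{ik}-A_{jl}.$$

The corresponding expression in $B$ changes sign under $i\leftrightarrow l$ and under $j\leftrightarrow k$. The four $A$-terms therefore contribute equally to $T$, and

$$n(n-1)(n-2)(n-3)\,T^\tau=\sum_{i\ne j}A_{ij}\,G_{\tau(i)\tau(j)}. \tag{S.4}$$

Here, with the first sum taken over distinct $k,l\notin\{i,j\}$,

$$G_{ij}=\sum_{k,l}(B_{ij}+B_{kl}-B_{ik}-B_{jl})=(n-1)\{(n-2)B_{ij}-R_i-R_j\}+\sum_{k=1}^nR_k. \tag{S.5}$$

This is a multiple of the $\mathcal U$-centered matrix of Székely and Rizzo (2014).

For integers $\sigma,\lambda\ge2$, let $H$ be the law of $(\sigma^U\mathbf e_1,\lambda^V\mathbf e_1)$, where $U$ and $V$ are independent and uniform on $(1,2)$. Generate the samples for all $(\sigma,\lambda)$ from the same set $S$ of contaminated indices, the same clean observations, and the same exponents $(U_i,V_i)_{i\in S}$. The exponents are distinct almost surely.

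Let $i_1,i_2$ index the largest and second largest $U_i$, and let $i_0$ index the largest $V_i$. Consider the event

$$\mathcal E_n=\big\{3\le|S|<(1-\alpha)n/2,\ \ i_0\notin\{i_1,i_2\}\big\}.$$

Given $S$ with $|S|\ge3$, the last condition fails with probability $2/|S|$. Since $|S|$ is binomial with mean $cn^{1/2}$, we have $\mathrm{pr}(\mathcal E_n)\to1$. Fix $n$ and an outcome in $\mathcal E_n$.

As $\lambda\to\infty$, the quantities $B_{ij}$, $R_i$ and $R_j$ stay bounded for clean $i\ne j$. On the other hand,

$$(n-2)B_{i_1i_2}-R_{i_1}-R_{i_2}\le(n-2)B_{i_1i_2}-B_{i_1i_0}-B_{i_2i_0}\le2(n-2)\lambda^{\min(V_{i_1},V_{i_2})}-2\lambda^{\max(V_{i_1},V_{i_2})},$$

which tends to $-\infty$. By (S.5), for all large $\lambda$ we have $G_{ij}>G_{i_1i_2}$ for every clean pair $i\ne j$.

Fix such a $\lambda$ and let $\sigma\to\infty$. Then $A_{i_1i_2}=2\sigma^{U_{i_2}}$. For any other pair, $A_{ij}$ is at most twice the third largest of the norms $\|\mathbf x_k\|$, so $A_{ij}=o(A_{i_1i_2})$. By (S.4),

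$$\frac{n(n-1)(n-2)(n-3)(T^\tau-T)}{2A_{i_1i_2}}\longrightarrow G_{\tau(i_1)\tau(i_2)}-G_{i_1i_2}.$$

For all large $\sigma$, it follows that $T^\tau>T$ whenever $\tau(i_1)$ and $\tau(i_2)$ are both clean. These permutations have probability at least $1-2|S|/n>\alpha$, so $T<Q_\alpha$. Applying Fatou's lemma twice to $1-\Phi_\alpha$ gives

$$\limsup_{\lambda\to\infty}\ \limsup_{\sigma\to\infty}\ \mathrm{pr}(\Phi_\alpha=1)\le1-\mathrm{pr}(\mathcal E_n).$$

For each $n$ we can thus choose $\lambda$ and $\sigma$, both as large as we wish, so that the power is at most $1-\mathrm{pr}(\mathcal E_n)+1/n$. This tends to zero.

It remains to check that the two variances and $\theta(F)$ diverge as $\min(\sigma,\lambda)\to\infty$ with $n$ fixed. The variable $\sigma^U$ lies below $\sigma^{4/3}$ with probability $1/3$ and above $\sigma^{5/3}$ with probability $1/3$, so its variance diverges. The same holds for $\lambda^V$. Finally, consider the $\omega$ with

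$$u_1,v_1>1/2,\qquad \sigma/4<s<\sigma/2,\qquad \lambda/4<t<\lambda/2.$$

On this set a contaminated observation has $\xi=\eta=0$, while a clean one has $\xi=\eta=1$ unless $\|\mathbf x\|>\sigma/4$ or $\|\mathbf y\|>\lambda/4$. Hence $\Delta\to\epsilon(1-\epsilon)$ uniformly on the set. Its $\mu$-measure is a positive constant times $\sigma\lambda$, so $\theta(F)\to\infty$ by (2.2). $\square$
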